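# A forbidden band for compound Poisson kernel estimation of semicontinuous densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Ouimet and Feng smooth semicontinuous data with a Tweedie kernel of power $p\in(1,2)$, whose interior bias is governed by $R_p(g'')=\int x^{2p}(g'')^2$. We determine how far this construction can be improved by substituting any other compound Poisson exponential dispersion family. The criterion is the maximal mean integrated squared error (MISE) under a bound on $R_p(g'')$, with a fixed kernel and a nonrandom bandwidth. The minimax rate is $n^{-4/5}$ for $p<5/3$, $n^{-4/5}(\log n)^{2/5}$ for $p=5/3$, and $n^{-4(2-p)/(5-2p)}$ for $p>5/3$. Some compound Poisson kernel attains this rate if and only if $p$ lies outside the band $[(\sqrt{57}-1)/4,(\sqrt{33}+1)/4]$. Inside the band we find the optimal exponent for such kernels. The Tweedie kernel of power $p$ itself attains the rate exactly when $3/2<p<(\sqrt{57}-1)/4$, and the MISE expansion stated for it fails when $p\le3/2$. For every $p>3/2$, discarding the zeros and the smallest positive observations gives a rate-optimal estimator.

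## 1. Introduction

Insurance claims, medical costs and waiting times often combine exact zeros with a skewed positive part. Lyu, Ouimet and Feng [7] proposed estimating such a law with a kernel that has the same structure: a Tweedie distribution with mean $x$ and variance $hx^p$, where $1<p<2$. They derive pointwise expansions and state an MISE of order $n^{-4/5}$, with squared bias $h^2R_p(g'')/4$. Tweedie laws are only one example of a compound Poisson exponential dispersion family [6]. Every such family gives a kernel with mean $x$, an atom at zero and a bandwidth. This raises the question of what the best kernel of this kind can achieve.

The closest earlier work treats one asymmetric kernel at a time, over Hölder classes of bounded densities. Bertin and Klutchnikoff [1] studied beta kernels, Bertin et al. [2] Dirichlet kernels, and Ouimet [8] the gamma kernel of Chen [4]. All three estimators attain the minimax rate under squared error with two derivatives. They fail for higher losses or greater smoothness. Consistency of gamma kernel estimators in $L^1$ is due to Bouezmarni and Scaillet [3]. We know of no earlier lower bound that covers all compound Poisson kernels.

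We prove such a bound, under squared error with two derivatives, on the class defined by the functional $R_p$ of [7]. Two effects compete. If the kernel has few small jumps, its atom survives on a wide layer near the origin and causes a large bias. If it has many, its density is singular at the origin and the variance is infinite. For a fixed kernel and nonrandom bandwidths, the two effects can be reconciled at the minimax rate precisely when $p$ avoids
$$[p_-,p_+]=\left[\frac{\sqrt{57}-1}{4},\ \frac{\sqrt{33}+1}{4}\right]\approx[1.637,\ 1.686].$$
Thus the set of classes on which the method can be rate-optimal is disconnected. The same tension shows that no compound Poisson kernel both obeys the usual bias expansion for all smooth densities and is consistent for all densities.

Section 2 defines the kernels and the risk, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains kernel estimates and Appendix B the main proofs. The proofs do not use the results of [7].

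## 2. Semicontinuous data and compound Poisson kernel estimators

Let $X_1,\dots,X_n$ be i.i.d. with law $p_0\delta_0+g(x)\,dx$, where $g\ge0$ is defined on $(0,\infty)$ and $p_0=1-\int g\in(0,1)$. Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and let $\mathrm{MISE}(\tilde g)=\mathsf E\|\tilde g-g\|^2$.

Fix $R>0$ and $p\in(1,2)$. The class $\mathcal G_p$ consists of all such $g$ that have a locally absolutely continuous derivative on $(0,\infty)$ and satisfy
$$R_p(g'')=\int_0^\infty x^{2p}\{g''(x)\}^2\,dx\le R .$$
The minimax risk is $r_n=\inf_{\tilde g}\sup_{g\in\mathcal G_p}\mathrm{MISE}(\tilde g)$, the infimum being over all estimators.

A *jump intensity* is a Borel function $\nu:(0,\infty)\to[0,\infty)$ such that $\Lambda(\theta)=\int_0^\infty e^{\theta s}\nu(s)\,ds$ is finite on some interval $(-\infty,\theta_+)$, which $\Lambda'$ maps onto $(0,\infty)$. For $x>0$, set
$$\theta_x=(\Lambda')^{-1}(x),\qquad \lambda(x)=\Lambda(\theta_x),\qquad V(x)=\Lambda''(\theta_x).$$
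These three functions are increasing. Let $Z_x$ be compound Poisson with Lévy density $h^{-2}e^{\theta_xt/h}\nu(t/h)$. It has mean $x$, variance $hV(x)$, an atom $\pi_h(x)=e^{-\lambda(x)/h}$ at zero, and subdensity
$$k_h(t;x)=e^{\{\theta_xt-\lambda(x)\}/h}\sum_{j\ge1}\frac{\nu^{*j}(t/h)}{h^{j+1}\,j!},\qquad t>0.\tag{2.1}$$
Put $K_h(0;x)=\pi_h(x)$ and $K_h(t;x)=k_h(t;x)$ for $t>0$. The estimator is
$$\widehat g_h(x)=\frac1n\sum_{i=1}^nK_h(X_i;x),\qquad x>0,$$
and its bias is denoted by $B_hg=\mathsf E\widehat g_h-g$.

The Tweedie kernel of power $q\in(1,2)$ corresponds to
$$\nu_q(s)=\frac{s^{\alpha_q-1}}{(2-q)(q-1)^{\alpha_q}\Gamma(\alpha_q)},\qquad \alpha_q=\frac{2-q}{q-1}.$$
It has $V(x)=x^q$ and $\lambda(x)=x^{2-q}/(2-q)$, and it yields the estimator of [7]. From now on, $p$ indexes the class and $q$ the kernel.

Finally, define
$$\mathcal R_n(\nu,h)=\sup_{g\in\mathcal G_p}\mathrm{MISE}(\widehat g_h),\qquad W_n(\nu)=\inf_{h>0}\mathcal R_n(\nu,h).$$
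We call $\nu$ *rate-optimal on* $\mathcal G_p$ if $W_n(\nu)=O(r_n)$. In this definition the bandwidth is nonrandom, and $\nu$ may depend on $p$ and $R$ but not on $n$.

## 3. Main results

The first theorem provides the benchmark. It involves the trimmed Tweedie estimator
$$\check g_h(x)=\frac1n\sum_{i=1}^nk_h(X_i;x)\,\mathbb 1\{X_i>h^{1/(2-p)}\},\qquad \nu=\nu_p .$$

**Theorem 3.1.** *As $n\to\infty$,*
$$r_n\asymp\begin{cases}n^{-4/5},&1<p<5/3,\\ n^{-4/5}(\log n)^{2/5},&p=5/3,\\ n^{-4(2-p)/(5-2p)},&5/3<p<2.\end{cases}$$
*For every $p\in(3/2,2)$, the estimator $\check g_h$ attains this rate with a suitable nonrandom $h$.*

For $p>3/2$, put
$$\bar q=\frac{2p+7}{2p+3},\qquad \gamma=\frac{4-2p}{2-\bar q},\qquad \sigma=\frac{2\gamma}{2\gamma+1}=\frac{4(2-p)(2p+3)}{23+6p-8p^2}.$$
The numbers $p_-$ and $p_+$ are the positive roots of $2p^2+p-7$ and $2p^2-p-4$. Hence
$$\sigma\le\tfrac45\iff\bar q\le p\iff p\ge p_-,\qquad\quad \sigma\le\tfrac{4(2-p)}{5-2p}\iff \bar q\le5-2p\iff p\le p_+,\tag{3.1}$$
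with equality only at the respective endpoint. The next theorem is the main lower bound. It requires no smoothness, monotonicity or regular variation of $\nu$.

**Theorem 3.2.** *Let $3/2<p<2$. For every jump intensity $\nu$,*
$$n^{\sigma}W_n(\nu)\longrightarrow\infty .$$
*Within the Tweedie family, $W_n(\nu_q)=\infty$ for all $q\ge\bar q$, and $\liminf_n n^\sigma\inf_{1<q<2}W_n(\nu_q)>0$.*

The last assertion allows the power to vary with $n$. The proof uses only densities in $C_c^\infty(0,\infty)$, each of which satisfies the density assumptions of [7]. The following constructions match the bound.

**Theorem 3.3.**

1. *If $1<p\le3/2$, then $\nu_{8/5}+\nu_p$ is rate-optimal on $\mathcal G_p$.*
2. *If $3/2<p<p_-$, then $\nu_p$ is rate-optimal on $\mathcal G_p$.*
3. *If $p_-\le p\le p_+$ and $\sigma'<\sigma$, then $W_n(\nu_q)=O(n^{-\sigma'})$ for every $q<\bar q$ close enough to $\bar q$.*
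4. *If $p_+<p<2$, then $\nu_q$ is rate-optimal on $\mathcal G_p$ for every $q$ in the nonempty interval $(5-2p,\bar q)$.*

On the band, $\sigma$ is therefore the supremum of the attainable exponents, and no kernel attains it. At $p=5/3$ it equals $76/97$, against the minimax exponent $4/5$.

We next give the exact order of the maximal risk of the estimator of [7] on its own class.

**Theorem 3.4.** *On $\mathcal G_p$,*
$$W_n(\nu_p)\asymp\begin{cases}n^{-2/(4-p)},&1<p<3/2,\\ n^{-4/5}(\log n)^{1/5},&p=3/2,\\ n^{-4/5},&3/2<p<p_-.\end{cases}$$
*For $p_-\le p<2$, one has $W_n(\nu_p)=\infty$ for every $n$.*

**Corollary 3.5.** *For $p\in(1,2)$, rate-optimality on $\mathcal G_p$ is characterized as follows.*

| Kernel | Rate-optimal if and only if |
|---|---|
| Tweedie kernel of power $p$ | $p\in(3/2,p_-)$ |
| Some Tweedie kernel | $p\in(3/2,p_-)\cup(p_+,2)$ |
| Some compound Poisson kernel | $p\in(1,p_-)\cup(p_+,2)$ |

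One cannot escape the band by using a kernel with mean $x$ and no atom.

**Proposition 3.6.** *Let $k(\cdot\,;x)$, $x>0$, be a measurable family of probability densities on $(0,\infty)$ with mean $x$. For every $n$ and $p\in(1,2)$, the estimator $n^{-1}\sum_ik(X_i;x)\mathbb 1\{X_i>0\}$ has infinite MISE for some $g\in\mathcal G_p$.*

An infinitely divisible law on $[0,\infty)$ with an atom at zero is compound Poisson [9]. The last row of the table therefore applies equally to all infinitely divisible exponential dispersion families on $[0,\infty)$ that have mean range $(0,\infty)$ and are absolutely continuous on $(0,\infty)$.

The final result concerns fixed densities. Put $M=\lim_{\varepsilon\downarrow0}\operatorname{ess\,sup}_{0<s<\varepsilon}\nu(s)$, with the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.7.** *Let $\nu$ be a jump intensity.*

1. *For every nonnegative $g\in C_c^\infty(0,\infty)$ with $0<\int g<1$,*
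$$\liminf_{h\to0}h^{-2}\|B_hg\|^2\ge\frac14\int_0^\infty V^2(g'')^2+\frac{p_0^2}{8M}.$$
2. *If $M=\infty$, then for every nonrandom sequence $(h_n)$ there is a semicontinuous law under which, almost surely, $\limsup_n\widehat g_{h_n}(x)=\infty$ for all $x>0$.*

For $\nu_q$, the constant $M$ equals $0$, $4$ or $\infty$ according as $q<3/2$, $q=3/2$ or $q>3/2$. With $h=n^{-1/5}$, Corollary 3.4 of [7] would give $\mathrm{MISE}\sim h^2R_q(g'')/4$. By part 1, that corollary is false for every power $q\le3/2$, even for smooth compactly supported $g$. The pointwise results of [7] are unaffected. Any compound Poisson kernel that removes the extra term has $M=\infty$, and so is inconsistent for some law.

## 4. Concluding remarks

The obstruction in the band comes from the boundary layer, where the estimator uses the zeros and the smallest observations through a single dispersion family. Trimming that layer removes the obstruction for all $p>3/2$. Changing the family does not.

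The lower bounds for kernel estimators concern expected loss and nonrandom tuning. Outside the Tweedie family, they also require a kernel that does not change with $n$. They do not cover the cross-validated pair $(q,h)$ of [7]. Whether that selector attains the minimax rate uniformly over $\mathcal G_p$ inside the band is left open.

## Appendix A. Auxiliary results

Positive constants $c,C$ may depend on $p$, $R$ and the kernel, but not on $n$, $h$ or $g$.

Fix $\phi\in C_c^\infty(1/2,4)$ with $0\le\phi\le1$ and $\phi=1$ on $[3/4,3]$. For $0<\varepsilon\le1$, let
$$\phi_\varepsilon(x)=c_0\,\varepsilon^{3/2-p}\phi(x/\varepsilon).$$
By scaling, we can choose $c_0>0$ so small that, for all such $\varepsilon$,
$$R_p(\phi_\varepsilon'')\le R/4,\qquad \int\phi_\varepsilon\le\varepsilon^{5/2-p}/4,\qquad \|\phi_\varepsilon\|^2\asymp\varepsilon^{4-2p}.\tag{A.1}$$
For $0<x\le1$, let $D(x)$ equal $1$, $\{\log(e/x)\}^{1/2}$ or $x^{3/2-p}$ according as $p<3/2$, $p=3/2$ or $p>3/2$.

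**Lemma A.1.** *For $g\in\mathcal G_p$ and $0<x\le1$, one has $g(x)+x|g'(x)|\le CD(x)$.*

*Proof.* On $[1,2]$, the function $g$ is within $\sqrt R$ of its tangent at $1$ and has $L^1$ norm at most $1$. Hence $g(1)+|g'(1)|\le C$. Taylor's formula and Cauchy–Schwarz give
$$g(x)\le C+\Big(R\int_x^1y^{2-2p}dy\Big)^{1/2},\qquad |g'(x)|\le C+\Big(R\int_x^1y^{-2p}dy\Big)^{1/2}.\qquad\square$$

For any estimator that averages a nonnegative kernel $K$, the bias–variance decomposition gives
$$\int_0^\infty\mathsf E K(X_1;x)^2\,dx\le(n+2)\,\mathrm{MISE}+2\|g\|^2.\tag{A.2}$$
Indeed, the left side is the integrated variance of $K(X_1;\cdot)$ plus $\|g+\text{bias}\|^2$.

**Lemma A.2.** *For every $\nu$ there are $c,h_0>0$, depending on $\nu$ only through an upper bound for $V(2)$, such that*
$$\mathcal R_n(\nu,h)\ge cn^{-1}h^{-1/2}\quad(h\le h_0),\qquad \mathcal R_n(\nu,h)\ge\frac12\int_0^{1/2}\pi_h^2\quad(h>0).\tag{A.3}$$
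*Consequently, if $\mathcal R_n(\nu,h)\ge Ah^\beta$ for all $n$ and all $h\le h_1$, where $A,\beta,h_1>0$, then*
$$\liminf_n n^{2\beta/(2\beta+1)}W_n(\nu)\ge c^{2\beta/(2\beta+1)}A^{1/(2\beta+1)}.$$

*Proof.* Take $g=\phi_1$. For $x\in[1,2]$, Chebyshev's inequality puts mass at least $3/4$ of $Z_x$ in the interval $|t-x|\le2\sqrt{hV(2)}$. For small $h$ this interval lies in $[3/4,3]$. Cauchy–Schwarz then gives $\int k_h(t;x)^2g(t)\,dt\ge ch^{-1/2}$, and (A.2) yields the first bound.

On $(0,1/2)$ we have $g=0$, so $B_hg\ge p_0\pi_h$ with $p_0\ge3/4$. This gives the second bound.

For $h\le\min(h_0,h_1)$, take the geometric mean of $Ah^\beta$ and $cn^{-1}h^{-1/2}$ with weights $1/(2\beta+1)$ and $2\beta/(2\beta+1)$. For larger $h$, the second bound in (A.3) exceeds a positive constant, because $\pi_h$ increases with $h$. $\square$

In the rest of this appendix, either $\nu=\nu_q+\nu_r$ with $1<r\le q<2$, or $\nu=\nu_q$, in which case we set $r=q$. For $0<h\le1$, write $\alpha=\alpha_q$ and
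$$\ell=h^{1/(2-q)},\qquad b(t)=\sqrt{hV(t)},\qquad d(t,x)=\int_x^t\frac{t-y}{V(y)}\,dy,\qquad G(t,x)=\frac{e^{-d(t,x)/h}}{b(t)}.$$
Since $d\theta_x/dx=1/V(x)$ and $\lambda'(x)=x/V(x)$, the law of $Z_x$ has density
$$t\longmapsto\exp\big[\{(\theta_x-\theta_y)(t-y)-d(y,x)\}/h\big]\tag{A.4}$$
with respect to the law of $Z_y$, including at $t=0$.

**Lemma A.3.**

(a) *$V(x)\asymp\min(x^q,x^r)$ and $\|\pi_h\|^2\asymp\ell$.*

(b) *$k_h(t;x)\le Ct^{-1}(t/\ell)^\alpha\pi_h(x)$ for $0<t\le\ell$.*

(c) *$k_h(t;x)\le CG(t,x)$ for all $t,x>0$.*

(d) *$\sup_{x>0}\int_0^\infty G(t,x)\,dt\le C$ and $\sup_{t\ge\ell}\int_0^\infty G(t,x)\,dx\le C$.*

*Proof.* (a) Put $z=-\theta_x>0$. Then $\lambda\asymp z^{-\alpha_q}+z^{-\alpha_r}$, $x\asymp\lambda/z$ and $V\asymp\lambda/z^2$. Treating $z\ge1$ and $z<1$ separately gives the estimate of $V$, together with $\lambda(x)\asymp\max(x^{2-q},x^{2-r})$. The estimate of $\|\pi_h\|$ follows.

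(b) On $(0,1]$ we have $\nu(s)\le Cs^{\alpha-1}$, and hence $\nu^{*j}(s)\le C^js^{j\alpha-1}/\Gamma(j\alpha)$. Also $t/h\le\ell/h\le1$ and $\ell^\alpha=h^{1+\alpha}$. Thus (2.1) gives
$$k_h(t;x)\le\frac{\pi_h(x)}t\sum_{j\ge1}\frac{C^j(t/\ell)^{j\alpha}}{j!\,\Gamma(j\alpha)},$$
which proves (b).

(c) By (A.4), it suffices to show that $k_h(x;x)\le C/b(x)$. The variable $Z_x$ has $N=\lambda(x)/h$ jumps on average. The jump law is a mixture of gamma laws with scale $w=h/z$ and shapes at least $\alpha$.

Let $J$ be independent of $Z_x$ and have the size-biased jump law, a mixture of gamma laws with shapes at least $1+\alpha$. We use the classical size-bias identity [9],
$$\mathsf E(Z_xe^{i\omega Z_x})=x\,\mathsf E e^{i\omega Z_x}\,\mathsf Ee^{i\omega J},$$
which follows by differentiating the characteristic function. The subdensity is continuous on $(0,\infty)$, so Fourier inversion at $t=x$ gives
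$$k_h(x;x)\le\frac1{2\pi w}\int_{\mathbb R}(1+\omega^2)^{-(1+\alpha)/2}\exp\big[-N\{1-(1+\omega^2)^{-\alpha/2}\}\big]\,d\omega\le\frac C{w\sqrt N}.$$
The last step splits the integral at $|\omega|=1$. Finally, $w\sqrt N=\sqrt{h\lambda}/z\asymp b(x)$.

(d) Let $\rho(x)=\int_0^xdy/b(y)$. By (a), $\rho(x)\asymp x/b(x)$ and $\rho(\ell)\asymp1$. We claim that
$$d(t,x)\ge ch\{\rho(t)-\rho(x)\}^2 .$$
If $1/2\le x/t\le2$, both sides are of order $(t-x)^2/V(t)$. Otherwise let $m=\max(t,x)$. Integrating over $[t/2,3t/4]$ when $x<t/2$, and over $[3x/4,x]$ when $x>2t$, gives $d(t,x)\ge cm^2/V(m)\ge ch\rho(m)^2$. This proves the claim.

The first bound in (d) now follows by substituting $\rho(t)$ for $t$. For the second, (a) implies that, for $t\ge\ell$,
$$\frac{b(x)}{b(t)}\le C\Big\{1+\frac{\rho(x)}{\rho(t)}\Big\}^{q/(2-q)}\le C\{1+|\rho(x)-\rho(t)|\}^{q/(2-q)}.$$
Substitute $\rho(x)$ for $x$ to conclude. $\square$

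The bias estimate below is in the spirit of the weighted direct theorems for exponential-type operators [5], with an additional term for the atom.

**Proposition A.4.** *Suppose that $r\le p$.*

(a) *If $\alpha>1/2$, then for every $g\in\mathcal G_p$,*
$$\big\|B_hg-\{p_0-g(\ell)+\ell g'(\ell)\}\pi_h\big\|^2\le C(h^2+\ell^{4-2p}).$$

(b) *If $2\alpha-1>(p-3/2)_+$ and $q\ne5-2p$, then*
$$\mathcal R_n(\nu,h)\le C\{h^2+\ell D(\ell)^2+v/n\},\qquad v=\begin{cases}h^{-1/2},&q<5-2p,\\ \ell^{3/2-p},&q>5-2p.\end{cases}\tag{A.5}$$

(c) *For $\nu=\nu_p$ and any $p\in(3/2,2)$, the maximal MISE of $\check g_h$ obeys (A.5), with $v=h^{-1/2}\{\log(e/h)\}^{1/2}$ when $p=5/3$.*

*Proof.* Let $u$ equal $g$ on $[\ell,\infty)$ and the tangent to $g$ at $\ell$ on $[0,\ell]$. For $t<\ell$ we have $(g-u)(t)=\int_t^\ell(y-t)g''(y)\,dy$. Hence
$$\|g-u\|^2\le R\int_0^\ell\!\int_t^\ell y^{2-2p}\,dy\,dt\le C\ell^{4-2p}.\tag{A.6}$$

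Since $\mathsf EZ_x=x$, Taylor's formula gives
$$\mathsf Eu(Z_x)-u(x)=\int_\ell^\infty Q(x,y)g''(y)\,dy,$$
where $Q(x,y)=\mathsf E(Z_x-y)_+$ for $y\ge x$ and $Q(x,y)=\mathsf E(y-Z_x)_+$ for $y<x$. In both cases $(\theta_x-\theta_y)(t-y)\le0$ on the relevant range of $t$. So (A.4) yields
$$0\le Q(x,y)\le e^{-d(y,x)/h}\,\mathsf E|Z_y-y|\le b(y)^2G(y,x).$$
The function $G(\cdot,x)$ is bounded and integrable on $(\ell,\infty)$. Together with the last inequality in (A.7) below, this justifies the use of Fubini's theorem. Schur's test with Lemma A.3(d), followed by Lemma A.3(a) and $r\le p$, gives
$$\|\mathsf Eu(Z_\cdot)-u\|^2\le Ch^2\int_\ell^\infty V^2(g'')^2\le Ch^2\max(1,\ell^{2q-2p})\le C(h^2+\ell^{4-2p}).\tag{A.7}$$

(a) We have
$$B_hg(x)=\{p_0-u(0)\}\pi_h(x)+\{\mathsf Eu(Z_x)-u(x)\}-(g-u)(x)+\int_0^\ell k_h(t;x)(g-u)(t)\,dt .$$
By Lemma A.3(b) and $\alpha>1/2$, the last term is at most $C\ell^{-1/2}\pi_h(x)\|g-u\|$ in absolute value. Since $u(0)=g(\ell)-\ell g'(\ell)$ and $\|\pi_h\|^2\asymp\ell$, the claim follows from (A.6) and (A.7).

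(b) Part (a), Lemma A.1 and $\ell^{4-2p}\le C\ell D(\ell)^2$ bound the squared bias by $C\{h^2+\ell D(\ell)^2\}$. By Lemma A.3,
$$\int_0^\infty k_h(t;x)^2dx\le\begin{cases}C\ell^{-1}(t/\ell)^{2\alpha-2},&t\le\ell,\\ C/b(t),&t>\ell.\end{cases}$$
Integrate against $g$. By Lemma A.1 and the condition on $\alpha$, the range $t\le\ell$ contributes at most $CD(\ell)$. The zeros contribute at most $\|\pi_h\|^2\le C$. The range $t>\ell$ contributes at most
$$Ch^{-1/2}\Big\{1+\int_\ell^1t^{-q/2}g(t)\,dt\Big\}.\tag{A.8}$$
Since $g\le CD$ and $h^{-1/2}=\ell^{q/2-1}$, each contribution is $O(v)$.

(c) The bias of $\check g_h$ at $x$ is
$$\{\mathsf Eu(Z_x)-u(x)\}-(g-u)(x)-\mathsf E[u(Z_x)\mathbb 1\{Z_x\le\ell\}].$$
On $[0,\ell]$ we have $|u|\le CD(\ell)$. Lemma A.3(b) gives $\mathsf P(Z_x\le\ell)\le C\pi_h(x)$. The bias bound in (b) therefore holds without any condition on $\alpha$.

Only (A.8) contributes to the variance. For $p=5/3$, two integrations by parts give
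$$\int_\ell^1t^{-5/6}g=\Big[6t^{1/6}g-\tfrac{36}7t^{7/6}g'\Big]_\ell^1+\tfrac{36}7\int_\ell^1t^{7/6}g''\le C+C\{R\log(1/\ell)\}^{1/2},$$
by Lemma A.1 and Cauchy–Schwarz. $\square$

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 3.1

*Upper bounds.* For $p\le3/2$, apply (A.5) to $\nu_{8/5}+\nu_p$. Here $\alpha=2/3$, $\ell=h^{5/2}$ and $\ell D(\ell)^2\le Ch^2$. The choice $h=n^{-2/5}$ gives $O(n^{-4/5})$.

For $p>3/2$, apply Proposition A.4(c), in which $\ell D(\ell)^2=h^2$. Take $h=n^{-2/5}$ if $p<5/3$, $h=n^{-2/5}(\log n)^{1/5}$ if $p=5/3$, and $\ell=n^{-2/(5-2p)}$ if $p>5/3$.

*Lower bound for $p>5/3$.* Let $\varepsilon=n^{-2/(5-2p)}$. By (A.1), under both $\phi_\varepsilon$ and $\phi_\varepsilon/2$ the whole sample equals zero with probability at least $3/4$. The estimate returned on that sample is at distance at least $\|\phi_\varepsilon\|/4$ from one of these two densities. Thus $r_n\ge c\varepsilon^{4-2p}$.

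*Lower bound for $p\le5/3$.* If $p<5/3$, let $g_*=\phi_1$ and $I=[1,2]$. If $p=5/3$, let $I=[1/n,1]$ and
$$g_*(x)=c_1(\log n)^{-1/2}x^{-1/6}\chi(nx)\{1-\chi(x/2)\},$$
where $\chi$ is smooth and nondecreasing, vanishes on $(0,1/2]$ and equals $1$ on $[1,\infty)$. In the latter case, $x^{2p}(g_*'')^2$ is a constant multiple of $c_1^2/(x\log n)$ on $I$. By scaling, the two cutoff regions add $O(c_1^2/\log n)$ to $R_p(g_*'')$. For small $c_1$, both cases therefore satisfy $R_p(g_*'')\le R/4$ and $\int g_*\le1/4$.

Put $\Sigma=\int_Ix^{-p/2}g_*$ and $\tau=(\Sigma/n)^{1/5}$. Then $\Sigma\asymp1$ for $p<5/3$, and $\Sigma\asymp\sqrt{\log n}$ for $p=5/3$. Starting from the left endpoint of $I$, lay consecutive intervals $[x_j,x_j+b_j]$ with $b_j=\tau x_j^{p/2}$, as long as they stay in $I$. Uniformly in $j$,
$$b_j/x_j\to0,\qquad nb_jg_*(x_j)\to\infty .$$
For $p=5/3$, these quantities are respectively at most $n^{-1/30+o(1)}$ and at least $n^{2/15-o(1)}$. In particular, $\sum_jg_*(x_j)\asymp\Sigma/\tau$.

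Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For signs $\xi_j=\pm1$, set
$$g_\xi(x)=g_*(x)+\delta\sum_j\xi_j\Big\{\frac{g_*(x_j)}{nb_j}\Big\}^{1/2}\psi\Big(\frac{x-x_j}{b_j}\Big).$$
For large $n$, $g_\xi\ge g_*(x_j)/2$ on the $j$th interval, and $\int g_\xi=\int g_*$. The perturbation has $R_p$ at most $C\delta^2\Sigma/(n\tau^5)=C\delta^2$. Hence $g_\xi\in\mathcal G_p$ for a small fixed $\delta$.

Changing one sign gives a one-observation $\chi^2$ divergence of at most $8\delta^2/n$. For small $\delta$, the corresponding $n$-sample laws are then within total variation $1/2$. Under the uniform prior on $\xi$, every test of $\xi_j$ errs with probability at least $1/4$. An error costs at least $\delta^2g_*(x_j)/n$ in squared loss on the $j$th interval. Summing over $j$, as in Assouad's lemma [10], gives
$$r_n\ge\frac cn\sum_jg_*(x_j)\asymp(\Sigma/n)^{4/5}.\qquad\square$$

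### B.2. Proof of Theorem 3.2

If $W_n(\nu)=\infty$ for every $n$, the first assertion is trivial. Assume otherwise, and put $a=(2p-1)/4$, so that $a/(1+a)=2-\bar q$.

*Step 1: finite risk limits the small jumps.* We show that
$$\int_0^\varepsilon\nu(s)\,ds=o(\varepsilon^a),\qquad\varepsilon\to0.\tag{B.1}$$
Fix $n$ and $h$ with $\mathcal R_n(\nu,h)<\infty$. The first term of (2.1) gives $k_h(t;x)\ge c_h\nu(t/h)$ for $t\le1$ and $x\in[1,2]$, with $c_h>0$. By (A.2), the integral $\int_0^1g(t)\nu(t/h)^2dt$ is bounded over every $L^2$-bounded subset of $\mathcal G_p$.

Suppose that $\varepsilon^{3/2-p}\int_\varepsilon^{2\varepsilon}\nu(t/h)^2dt$ does not tend to zero. Then it exceeds some $\eta>0$ along a sequence with $\varepsilon_1\le1/8$ and $\varepsilon_{j+1}\le\varepsilon_j/8$. The functions $\phi_{\varepsilon_j}$ have disjoint supports in $(0,1)$. By (A.1), the functions
$$g_m=m^{-1/2}\sum_{j=1}^m\phi_{\varepsilon_j}$$
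belong to $\mathcal G_p$ and are bounded in $L^2$. However, $\int_0^1g_m(t)\nu(t/h)^2dt\ge c_0\eta\sqrt m\to\infty$, a contradiction.

Therefore $\int_\varepsilon^{2\varepsilon}\nu^2=o(\varepsilon^{p-3/2})$. Cauchy–Schwarz gives $\int_\varepsilon^{2\varepsilon}\nu=o(\varepsilon^a)$, and summing over dyadic intervals proves (B.1).

*Step 2: few small jumps force a persistent atom.* For small $x$ we have $\theta_x\le0$. Since $\int se^{\theta_xs}\nu(s)\,ds=x$, for every $\varepsilon>0$,
$$\lambda(x)\le\int_0^\varepsilon\nu+\frac x\varepsilon.\tag{B.2}$$
Take $\varepsilon=Lx^{1/(1+a)}$. By (B.1), $\limsup_{x\to0}\lambda(x)/x^{2-\bar q}\le1/L$. As $L$ is arbitrary,
$$\lambda(x)=o(x^{2-\bar q}),\qquad x\to0.\tag{B.3}$$

*Step 3: the atom causes bias.* Let $\varepsilon\le1$ satisfy $H:=c_0\varepsilon^{3/2-p}\ge2$ and $\lambda(2\varepsilon)\le h$. Take $g=\phi_\varepsilon$. For $x\in[\varepsilon,2\varepsilon]$, we have $g(x)=H=\max g$ and $\pi_h(x)\ge e^{-1}$. Hence
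$$g(x)-\mathsf E\widehat g_h(x)\ge H-\pi_h(x)-\{1-\pi_h(x)\}H=\pi_h(x)(H-1)\ge\frac H{2e}.$$
It follows that
$$\mathcal R_n(\nu,h)\ge\frac{c_0^2}{4e^2}\,\varepsilon^{4-2p}.\tag{B.4}$$

By (B.3), for any fixed $L$ the choice $\varepsilon=Lh^{1/(2-\bar q)}$ is admissible once $h$ is small. Thus $\mathcal R_n(\nu,h)\ge cL^{4-2p}h^\gamma$ for all $n$ and all small $h$. Apply Lemma A.2 and let $L\to\infty$ to obtain $n^\sigma W_n(\nu)\to\infty$.

*Step 4: Tweedie kernels.* If $q\ge\bar q$, then $\alpha_q\le a$. So (B.1) fails, and $W_n(\nu_q)=\infty$ for every $n$.

If $q<\bar q$, then $V(2)\le4$ and $\lambda(x)\le x^{2-\bar q}/(2-\bar q)$ on $(0,1]$. Thus (B.4) applies with $\varepsilon=ch^{1/(2-\bar q)}$ for small $h$. All constants in (B.4) and (A.3) are uniform in such $q$, and so is the positive lower bound for $h$ bounded away from zero. The proof of Lemma A.2 gives the last assertion. $\square$

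### B.3. Proof of Theorem 3.3

Part 1 was proved in Section B.1. For $p>3/2$, the condition $2\alpha_q-1>p-3/2$ is equivalent to $q<\bar q$, and $\ell D(\ell)^2=\ell^{4-2p}$. We apply (A.5) to $\nu_q$, using (3.1) in each case.

In part 2, $q=p<\min(\bar q,5-2p)$. The bound is $C(h^2+n^{-1}h^{-1/2})$, and we take $h=n^{-2/5}$.

In part 3, $q<\bar q\le\min(p,5-2p)$. The bound is $C(h^{\gamma_q}+n^{-1}h^{-1/2})$, where $\gamma_q=(4-2p)/(2-q)$. Optimizing over $h$ gives the exponent $2\gamma_q/(2\gamma_q+1)$, which increases to $\sigma$ as $q\uparrow\bar q$.

In part 4, $5-2p<q<\bar q<p$. The bound is $C(\ell^{4-2p}+n^{-1}\ell^{3/2-p})$. Choosing $\ell=n^{-2/(5-2p)}$ gives the rate of Theorem 3.1. $\square$

### B.4. Proof of Theorem 3.7

For part 1, let $g$ vanish on $(0,\delta)$. At fixed $x$, the fourth central moment of $Z_x$ is $O(h^2)$, so $\mathsf E|Z_x-x|^3=O(h^{3/2})$. Also $\pi_h(x)=o(h)$. Taylor's formula gives $h^{-1}B_hg(x)\to V(x)g''(x)/2$. Fatou's lemma on $[\delta,\infty)$ yields the first term.

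If $M<M'<\infty$, then (B.2) with $\varepsilon=\sqrt{x/M'}$ gives $\lambda(x)\le2\sqrt{M'x}$ on some interval $(0,\delta')$ with $\delta'\le\delta$. There $B_hg\ge p_0\pi_h$, and hence
$$\int_0^\delta(B_hg)^2\ge p_0^2\int_0^{\delta'}e^{-4\sqrt{M'x}/h}\,dx\sim\frac{p_0^2h^2}{8M'}.$$
Let $M'\downarrow M$.

For part 2, let $n_m=4^m$ for $m\ge1$. By (2.1), there is $c_m>0$ such that $k_{h_{n_m}}(t;x)\ge c_m\nu(t/h_{n_m})$ for $t\le1$ and $x\in[1/m,m]$. Since $M=\infty$, this lower bound exceeds $mn_m$ on a set $A_m\subset(0,1)$ of positive measure. Take
$$g=\sum_{m\ge1}2^{-m-1}\,\mathbb 1_{A_m}/|A_m|,\qquad p_0=1/2 .$$
The first $n_m$ observations miss $A_m$ with probability at most $\exp(-2^{m-1})$. By Borel–Cantelli, almost surely $\widehat g_{h_{n_m}}\ge m$ on $[1/m,m]$ for all large $m$. $\square$

### B.5. Proof of Theorem 3.4

If $p\ge p_-$, then $p\ge\bar q$ and Theorem 3.2 applies. If $3/2<p<p_-$, combine Theorems 3.1 and 3.3.

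If $p<3/2$, then (A.5) gives the upper bound $C(h^{1/(2-p)}+n^{-1}h^{-1/2})$. The second bound in (A.3) is at least $ch^{1/(2-p)}$ for small $h$. Optimizing the upper bound and applying Lemma A.2 gives the order $n^{-2/(4-p)}$.

If $p=3/2$, then $\ell=h^2$, and (A.5) gives $C\{h^2\log(e/h)+n^{-1}h^{-1/2}\}$. For the lower bound, put $L=\log(1/\ell)$ and
$$g(x)=(R/L)^{1/2}\int_\ell^1(y-x)_+\,y^{-2}\,dy .$$
Then $R_{3/2}(g'')=R$ and $\int g\le(R/L)^{1/2}/2$, so $g\in\mathcal G_{3/2}$ for small $h$. Moreover, $g(\ell)-\ell g'(\ell)=\sqrt{RL}$. Proposition A.4(a) gives $\|B_hg\|^2\ge ch^2\log(1/h)$ for small $h$. Combine this with (A.3). The two terms balance at $h=(n\log n)^{-2/5}$, which gives the order $n^{-4/5}(\log n)^{1/5}$. $\square$

### B.6. Proofs of Corollary 3.5 and Proposition 3.6

The first row of the table follows from Theorems 3.1 and 3.4. Theorem 3.3 gives the positive assertions in the other two rows. On $[p_-,p_+]$, Theorem 3.1 and (3.1) give $r_n=O(n^{-\sigma})$. Theorem 3.2 therefore excludes every kernel there.

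It remains to exclude every Tweedie power when $p\le3/2$. The case $q=p$ is covered by Theorem 3.4. If $q<p$, then $M=0$, and Theorem 3.7 gives $h^{-2}\|B_h\phi_1\|^2\to\infty$.

If $q>p$, take $g(x)=cy^{-p}\phi(x-y)$ with $y\ge1$. For a small fixed $c$, these functions belong to $\mathcal G_p$. They satisfy $\int V^2(g'')^2\ge c'y^{2(q-p)}$, which is unbounded in $y$. By Theorem 3.7, in both cases and for every $A$, we have $\mathcal R_n(\nu_q,h)\ge Ah^2$ for all $n$ and all small $h$. Lemma A.2 yields $n^{4/5}W_n(\nu_q)\to\infty$. This proves the corollary.

For the proposition, choose a smooth $g\in\mathcal G_p$ that equals a constant $c>0$ on $(0,1]$ and vanishes on $[2,\infty)$. Markov's inequality gives $\int_0^{2x}k(t;x)\,dt\ge1/2$, so $\int_0^{2x}k(t;x)^2dt\ge1/(8x)$. The left side of (A.2) is then at least $\int_0^{1/2}c\,(8x)^{-1}dx=\infty$. $\square$
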